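\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[round]{natbib}

\def\ddefloop#1{\ifx\ddefloop#1\else\ddef{#1}\expandafter\ddefloop\fi}
\def\ddef#1{\expandafter\def\csname v#1\endcsname{\ensuremath{\boldsymbol{#1}}}}
\ddefloop ABCDEFGHIJKLMNOPQRSTUVWXYZabcdefghijklmnopqrstuvwxyz\ddefloop

\newcommand\veps{\varepsilon}
\newcommand\vDelta{\boldsymbol{\Delta}}
\newcommand\vone{\boldsymbol{1}}
\newcommand\bbE{\mathbb{E}}
\renewcommand\t{{\scriptscriptstyle\top}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\diag}{diag}
\newcommand\norm[1]{\|#1\|}
\newcommand\Norm[1]{\Bigl\|#1\Bigr\|}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\mom[2]{\bigl[#1\bigr]_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sampling outer products with the optimal number of samples}
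\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note determines, up to an absolute constant, how many outer products
  must be examined to approximate a matrix product $\vA\vB^\t$ when the norms
  of the two factors and of their columns are known.
  If the factors have stable ranks $r \geq s$, then on the order of
  $(r + s\log(s/\delta))/\veps^2$ samples give spectral norm error
  $\veps\norm{\vA}\norm{\vB}$ with probability $1-\delta$.
  This improves the bound $r\log(s/\delta)/\veps^2$ of \citet{Hsu14}, and no
  algorithm does better, even if it chooses columns adaptively.
  The estimator uses Hsu's sampling distribution and discards some of the
  samples.
  Without the discarding step, no sampling distribution attains the bound.
\end{abstract}

\section{Introduction}

Consider nonzero real matrices $\vA = [\va_1|\dotsb|\va_n]$ and
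$\vB = [\vb_1|\dotsb|\vb_n]$.
The product $\vA\vB^\t = \sum_i \va_i\vb_i^\t$ can be estimated from $m$ of its
terms, drawn with probabilities computed from the column lengths.
We ask how large $m$ must be for the spectral norm error to be at most
$\veps\norm{\vA}\norm{\vB}$ with probability $1-\delta$.
The answer depends on the stable ranks of the factors, where
$\sr(\vM) := \norm{\vM}_F^2/\norm{\vM}^2$.
Exchanging the factors only transposes the product, so we assume throughout that
\[
  r := \sr(\vA) \ \geq\ s := \sr(\vB) \ \geq\ 1 .
\]

The estimator of \citet{DKM06} divides each sampled outer product by its
probability and averages the results. We call it the \emph{plain average}.
Its spectral norm error was studied by \citet{MZ11} and \citet{Mag11}, and
\citet{Hsu14} showed that with a suitable distribution it is enough to take
\[
  m \gtrsim \frac{r\log(s/\delta)}{\veps^2} .
\]

Later matrix concentration inequalities do better when $r$ is much larger than
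$s$.
For example, applying the inequality of \citet{BvH24}, which builds on
\citet{BBvH23}, to the same estimator shows that
\[
  m \gtrsim \frac{r + s\log^4 d}{\veps^2}
\]
is enough for constant $\delta$, where $d$ is the total number of rows of $\vA$
and $\vB$.
\citet{BKNPW26} recently developed an approach to such inequalities through
creation and annihilation operators, which we use below.

If all of the columns can be processed, then the logarithm can be avoided.
\citet{CNW16} achieve this with a dense random sketch, and also with a
deterministic selection of $O(r/\veps^2)$ outer products.
Both methods use every column of $\vA$ and $\vB$ in full.

Here we give an estimator that samples by column lengths and needs only
\[
  m \gtrsim \frac{r + s\log(s/\delta)}{\veps^2}
\]
samples.
This saves a factor of order $\min\{r/s,\log(s/\delta)\}$ over Hsu's bound, and
it matches the count of \citeauthor{CNW16} as soon as $r \geq s\log(s/\delta)$.
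We also prove two lower bounds.
The first shows that this sample size is optimal, jointly in $r$, $s$, $\veps$
and $\delta$, among all algorithms that know the norms and read $m$ pairs of
columns.
The second shows that the plain average does not attain it under any sampling
distribution, so a better concentration inequality for that estimator could not
give our result.

\section{The sampling scheme and the trimmed estimator}

We use the probabilities of \citet{Hsu14},
\[
  p_i := \frac{\norm{\va_i}^2}{2\norm{\vA}_F^2}
       + \frac{\norm{\vb_i}^2}{2\norm{\vB}_F^2} , \qquad i \in [n] ,
\]
ignoring indices with $p_i = 0$.
Let $(\vx,\vy)$ equal $(\va_i,\vb_i)/\sqrt{p_i}$ with probability $p_i$, and let
$(\vx_1,\vy_1),\dotsc,(\vx_m,\vy_m)$ be independent copies of this pair.

Go through the samples in order, starting from $\vS_0 := 0$.
\emph{Keep} sample $j$ if
\begin{equation}
  \label{eq:rule}
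  \vS_{j-1} + 2\vx_j\vx_j^\t \preceq 8(m+j)\norm{\vA}^2 \vI ,
\end{equation}
and in that case set $\vS_j := \vS_{j-1} + \vx_j\vx_j^\t$.
Otherwise \emph{discard} it and set $\vS_j := \vS_{j-1}$.
Let $K$ and $D$ be the sets of kept and discarded indices.
The estimator is
\[
  \vT := \frac1m \sum_{j \in K} \vx_j\vy_j^\t .
\]
It is a positive combination of at most $m$ of the outer products
$\va_i\vb_i^\t$, and it does not depend on $\delta$.
Summing over all $j \in [m]$ instead would give the plain average.

The right-hand side of~\eqref{eq:rule} is a moving upper barrier in the sense of
\citet{BSS12}.
Such barriers were applied to independent vectors by \citet{SV13} and to online
sampling by \citet{CMP16}.
The idea of truncating a sample to obtain sub-Gaussian deviations is familiar
from robust mean estimation \citep[e.g.,][]{CG17,LM21}.

\section{The result}

\begin{theorem}
  \label{thm:main}
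  For every $m \geq 1$ and $\delta \in (0,1)$,
  \[
    \Pr\left\{
      \frac{\norm{\vT - \vA\vB^\t}}{\norm{\vA}\norm{\vB}}
      > 175\sqrt{\frac{r + s\log(s/\delta)}{m}}
    \right\} \leq \delta .
  \]
\end{theorem}

\begin{remark}
  The bound does not involve the dimensions of $\vA$ and $\vB$.
  It also lacks the term $\sqrt{rs}\log(s/\delta)/m$ that Bernstein-type
  inequalities charge for the size of one summand.
  We have not optimized the constant.
\end{remark}

\begin{remark}
  The test~\eqref{eq:rule} uses only the sampled columns and $\norm{\vA}$.
  Any upper bound $\alpha \geq \norm{\vA}$ may replace $\norm{\vA}$ in both the
  test and the theorem, because the facts~\eqref{eq:facts} below also hold for
  $\vA/\alpha$.
  An estimate of $\norm{\vA}$ within a constant factor is therefore enough.
  The test does add computation, and our claims concern the number of samples,
  not the running time.
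\end{remark}

The proof has three parts.
We show that the discarded $\vy_j$ form a matrix of small spectral norm.
This lets us exchange $K$ for a set that is independent of the signs in a
symmetrization argument.
The barrier then controls the resulting Rademacher series.

By scaling, assume $\norm{\vA} = \norm{\vB} = 1$.
Then $\bbE\vx\vy^\t = \vA\vB^\t$, and
\begin{equation}
  \label{eq:facts}
  \norm{\vx}^2 \leq 2r , \quad
  \norm{\vy}^2 \leq 2s , \quad
  \bbE\vx\vx^\t \preceq \vI , \quad
  \bbE\vy\vy^\t = \vB\vB^\t \preceq \vI , \quad
  \bbE\norm{\vy}^2 = s .
\end{equation}
For a set $J$ of indices, $\vX_J$ and $\vY_J$ are the matrices with columns
$(\vx_j)_{j \in J}$ and $(\vy_j)_{j \in J}$; we omit the subscript when
$J = [m]$.
For a real random variable $\xi$, write $[\xi]_k := (\bbE|\xi|^k)^{1/k}$.
Fix
\[
  q := \lceil \log(s/\delta) \rceil , \qquad \nu := r + sq ,
\]
so that $q \geq 1$ and $q \geq \log s$.

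The first claim is a matrix Chernoff bound for adapted sequences.
Its proof combines the method of \citet{Tro12} with the device of \citet{HKZ12}
for removing the dimension.
We write $\bbE_{j-1}$ for the expectation given the past up to time $j-1$.

\begin{claim}
  \label{claim:chernoff}
  Let $\vV_1,\dotsc,\vV_m$ be adapted symmetric random matrices with
  $0 \preceq \vV_j \preceq b\vI$ and $\sum_j \bbE\tr\vV_j \leq b\mu$, and let
  $\vZ := \sum_j (\vV_j - 2\bbE_{j-1}\vV_j)$.
  Then $\zeta := \max\{\lambda_{\max}(\vZ),0\}$ satisfies
  \[
    [\zeta]_q \leq b\bigl(\log(2\mu+2) + q\bigr) .
  \]
\end{claim}
\begin{proof}
  Rescale so that $b = 1$.
  Then $e^{\vV_j} \preceq \vI + 2\vV_j$, so
  $\log\bbE_{j-1}e^{\vV_j} \preceq 2\bbE_{j-1}\vV_j$.
  Lieb's concavity theorem implies that
  $\bbE\tr\exp(\vG+\vV) \leq \tr\exp(\vG + \log\bbE e^{\vV})$ for a fixed
  symmetric $\vG$ and a random symmetric $\vV$ \citep[Corollary~3.3]{Tro12}.
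  Applying this conditionally for $j = m,\dotsc,1$ gives
  $\bbE\tr e^{\vZ} \leq \tr\vI$.
  The function $e^z - 1 - z$ is nonnegative and vanishes at zero, so
  \[
    \bbE(e^\zeta - 1 - \zeta)
    \leq \bbE\tr(e^{\vZ} - \vI - \vZ)
    \leq -\bbE\tr\vZ \leq \mu .
  \]
  Since $\zeta \leq e^\zeta/2$, we get $\bbE e^\zeta \leq 2\mu+2$.
  Hence $\Pr\{\zeta > \log(2\mu+2) + z\} \leq e^{-z}$ for $z \geq 0$, and
  $[\zeta]_q \leq \log(2\mu+2) + (q!)^{1/q}$.
\end{proof}

The next claim is the main step.
The rule~\eqref{eq:rule} never looks at the $\vy_j$, and they may be correlated
with the $\vx_j$ in any way.
Nevertheless, the bounds on $\vY_D$ do not grow with $m$.

\begin{claim}
  \label{claim:barrier}
  We always have $\norm{\vX_K}^2 \leq 16m$. Moreover,
  \[
    \bbE\,\vY_D\vY_D^\t \preceq 2r\vI , \qquad
    \mom{\norm{\vY_D}^2}{q} \leq 5\nu , \qquad
    \mom{\norm{\vY}^2}{q} \leq 5m + 4sq .
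  \]
\end{claim}
\begin{proof}
  The gaps to the barrier before and after step $j$ are
  \[
    \vN_j := 8(m+j)\vI - \vS_{j-1} , \qquad
    \vM_j := 8(m+j)\vI - \vS_j .
  \]
  We have $\vM_0 = 8m\vI$ and $\vN_j = \vM_{j-1} + 8\vI$, and~\eqref{eq:rule}
  ensures $\vM_j \succeq \vN_j/2$.
  So all of these matrices are positive definite.
  In particular $\vX_K\vX_K^\t = \vS_m \preceq 16m\vI$.
  The matrix $\vH_j := \vN_j^{-1}$ is determined by the first $j-1$ samples, and
  sample $j$ is kept exactly when $\vx_j^\t\vH_j\vx_j \leq 1/2$.

  We track the matrix logarithm of the gap.
  Let $\vDelta_j := \log\vN_j - \log\vM_j$, which is zero for $j \in D$, and let
  $\vR_z := (\vN_j + z\vI)^{-1} \preceq \vH_j$ for $z \geq 0$.
  For $j \in K$, the Sherman--Morrison formula gives
  \[
    \vDelta_j
    = \int_0^\infty \bigl( (\vM_j + z\vI)^{-1} - \vR_z \bigr)\,dz
    = \int_0^\infty \frac{\vR_z\vx_j\vx_j^\t\vR_z}{1 - \vx_j^\t\vR_z\vx_j}\,dz ,
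  \]
  where the denominator is at least $1/2$.
  Taking determinants gives $\tr\vDelta_j = -\log(1 - \vx_j^\t\vH_j\vx_j)$ for
  such $j$.
  Thus, for every $j$,
  \begin{equation}
    \label{eq:delta}
    \vDelta_j \succeq 0 , \qquad
    \tr\vDelta_j \leq 1 , \qquad
    \bbE_{j-1}\vDelta_j \preceq 2\int_0^\infty \vR_z^2\,dz = 2\vH_j ,
  \end{equation}
  where the last bound uses $\bbE\vx\vx^\t \preceq \vI$.
  Since $\vN_j$ and $\vM_{j-1}$ commute, we also have
  $\log\vN_j - \log\vM_{j-1} = -\log(\vI - 8\vH_j) \succeq 8\vH_j$.
  Summing over $j$,
  \begin{equation}
    \label{eq:telescope}
    \sum_{j=1}^m (8\vH_j - \vDelta_j)
    \preceq \log\vM_m - \log\vM_0
    \preceq (\log 2)\vI \preceq \vI .
  \end{equation}

  To pass from the $\vx_j$ to the $\vy_j$, we use the deterministic linear map
  \[
    \Phi(\vG) := \sum_{i=1}^n \frac{\va_i^\t\vG\va_i}{p_i}\,\vb_i\vb_i^\t ,
  \]
  which equals $\bbE(\vx^\t\vG\vx)\vy\vy^\t$ for fixed $\vG$.
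  It preserves the semidefinite order.
  By~\eqref{eq:facts}, $\Phi(\vI) \preceq 2r\vB\vB^\t$, and
  $\tr\Phi(\vG) \leq 2s\tr\vG$ for $\vG \succeq 0$.
  Define
  \[
    \vV_j := 1_{\{j \in D\}}\,\vy_j\vy_j^\t + \Phi(\vDelta_j) .
  \]
  At most one of the two terms is nonzero, and each has trace at most $2s$, so
  $0 \preceq \vV_j \preceq 2s\vI$.
  From $1_{\{j \in D\}} \leq 2\vx_j^\t\vH_j\vx_j$ and~\eqref{eq:delta} we get
  $\bbE_{j-1}\vV_j \preceq 4\Phi(\vH_j)$.
  Applying $\Phi$ to~\eqref{eq:telescope} therefore gives
  \[
    2\sum_{j=1}^m \bbE_{j-1}\vV_j
    \preceq \sum_{j=1}^m \Phi(\vDelta_j) + 2r\vB\vB^\t .
  \]
  With $\vZ$ as in Claim~\ref{claim:chernoff}, it follows that
  \begin{equation}
    \label{eq:discard}
    \vY_D\vY_D^\t
    = \sum_{j=1}^m \bigl(\vV_j - \Phi(\vDelta_j)\bigr)
    \preceq \vZ + 2r\vB\vB^\t .
  \end{equation}
  Taking expectations,
  $\bbE\,\vY_D\vY_D^\t + \sum_j \bbE\vV_j \preceq 2r\vB\vB^\t$.
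  This proves the bound on $\bbE\,\vY_D\vY_D^\t$, and it shows that
  $\sum_j \bbE\tr\vV_j \leq 2rs$.
  Claim~\ref{claim:chernoff} thus applies with $b = 2s$ and $\mu = r$,
  and~\eqref{eq:discard} yields
  \[
    \mom{\norm{\vY_D}^2}{q}
    \leq 2r + 2s\bigl(\log(4r) + q\bigr)
    \leq 2r + 2s\log(4r/s) + 4sq
    \leq 5r + 4sq .
  \]
  Here we used $\log s \leq q$ and then $\log z \leq z/e$.

  For the last bound, apply Claim~\ref{claim:chernoff} to the matrices
  $\vy_j\vy_j^\t$, with $b = 2s$ and $\mu = m/2$.
  In the same way,
  $\mom{\norm{\vY}^2}{q} \leq 2m + 2s(\log(3m) + q) \leq 5m + 4sq$.
\end{proof}

We also need a Khintchine inequality in which $q$ multiplies $s$ but not $r$.
The proof splits multiplication by the series into a part that raises the degree
and a part that lowers it.
This is the creation and annihilation method of \citet{BKNPW26}.
We write out the rank-one case for completeness and claim no novelty for the
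method.

\begin{claim}
  \label{claim:signs}
  Fix the samples and a set $J \subseteq [m]$.
  Let $\vW := \sum_{j \in J} \sigma_j\vx_j\vy_j^\t$, where the $\sigma_j$ are
  independent uniform signs. Then
  \[
    \bbE_\sigma\norm{\vW}^{2q}
    \leq 4rsm\,\bigl( 4r\norm{\vY_J}^2 + 8qs\norm{\vX_J}^2 \bigr)^{q-1} .
  \]
\end{claim}
\begin{proof}
  Put $\rho := 2r\norm{\vY_J}^2$, $\tau := 2s\norm{\vX_J}^2$ and
  $\kappa^2 := 2\rho + 4q\tau$.
  All indices in this proof lie in $J$.
  Expand a vector-valued function of the signs as
  $\vg = \sum_{U \subseteq J} \vg_U \prod_{j \in U}\sigma_j$, and let
  $|\vg|^2 := \bbE_\sigma\norm{\vg}^2 = \sum_U \norm{\vg_U}^2$.
  Suppose $\vg$ has degree at most $q$. Then
  \begin{equation}
    \label{eq:degree}
    \sum_U \sum_{j \notin U} \norm{\vg_{U \cup j}}^2 \leq q|\vg|^2 .
  \end{equation}
  We have $\vW\vg = \vh^+ + \vh^-$, where the coefficients of $\vh^\pm$ are
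  \[
    \vh^+_U := \sum_{j \in U} \ip{\vy_j}{\vg_{U \setminus j}}\,\vx_j , \qquad
    \vh^-_U := \sum_{j \notin U} \ip{\vy_j}{\vg_{U \cup j}}\,\vx_j .
  \]
  Since $\norm{\vh^-_U}^2 \leq \tau\sum_{j \notin U}\norm{\vg_{U \cup j}}^2$,
  inequality~\eqref{eq:degree} gives $|\vh^-|^2 \leq q\tau|\vg|^2$.
  Expanding the squares in $|\vh^+|^2$,
  \[
    |\vh^+|^2
    = \sum_U \sum_{j \notin U} \norm{\vx_j}^2 \ip{\vy_j}{\vg_U}^2
    + \sum_U \sum_{\substack{j,l \notin U \\ j \neq l}}
      \ip{\vx_j}{\vx_l} \ip{\vy_j}{\vg_{U \cup l}} \ip{\vy_l}{\vg_{U \cup j}} .
  \]
  The first sum is at most $\rho|\vg|^2$.
  In the second, add the terms with $j = l$, which are nonnegative.
  The inner sum becomes
  \[
    \Bigl\langle
      \sum_{j \notin U} \vx_j \otimes \vy_j \otimes \vg_{U \cup j} ,\
      \sum_{l \notin U} \vx_l \otimes \vg_{U \cup l} \otimes \vy_l
    \Bigr\rangle .
  \]
  These two tensors have the same Euclidean norm, and its square is at most
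  \[
    \norm{\vX_J}^2 \sum_{j \notin U} \norm{\vy_j}^2\norm{\vg_{U \cup j}}^2
    \leq \tau\sum_{j \notin U}\norm{\vg_{U \cup j}}^2 .
  \]
  By Cauchy--Schwarz and~\eqref{eq:degree},
  $|\vh^+|^2 \leq (\rho + q\tau)|\vg|^2$.
  Altogether, $|\vW\vg| \leq \kappa|\vg|$.

  If $\vf$ has degree at most $q-1$, we may take $\vg = \vW^\t\vf$ to get
  $|\vg|^2 = \bbE_\sigma\ip{\vf}{\vW\vg} \leq \kappa|\vf||\vg|$.
  Hence $|\vW^\t\vf| \leq \kappa|\vf|$.
  Now let $\vP_1 := \vW$, $\vP_2 := \vW^\t\vW$, $\vP_3 := \vW\vW^\t\vW$, and so
  on.
  The columns of $\vP_k$ have degree at most $k$, so
  $\bbE_\sigma\norm{\vP_{k+1}}_F^2 \leq \kappa^2\,\bbE_\sigma\norm{\vP_k}_F^2$
  for $k < q$.
  The claim follows because $\norm{\vW}^{2q} \leq \norm{\vP_q}_F^2$ and
  $\bbE_\sigma\norm{\vP_1}_F^2 = \sum_j \norm{\vx_j}^2\norm{\vy_j}^2 \leq 4rsm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We shall show that
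  \begin{equation}
    \label{eq:moment}
    \mom{\norm{\vT - \vA\vB^\t}}{2q} \leq 75\sqrt{\nu/m} .
  \end{equation}
  By Markov's inequality, the error then exceeds $75\sqrt{e\nu/m}$ with
  probability at most $e^{-q} \leq \delta$.
  This proves the theorem, since $\nu \leq 2(r + s\log(s/\delta))$ and
  $75\sqrt{2e} < 175$.

  If $m < \nu$, use $\norm{\vT} \leq \norm{\vX_K}\norm{\vY}/m$.
  By Claim~\ref{claim:barrier}, the left-hand side of~\eqref{eq:moment} is at
  most $12\sqrt{\nu/m} + 1 \leq 13\sqrt{\nu/m}$.
  From now on assume $m \geq \nu$, so that $\mom{\norm{\vY}^2}{q} \leq 9m$.

  We first bound the bias.
  For unit vectors $\vu$ and $\vv$, Cauchy--Schwarz and
  Claim~\ref{claim:barrier} give
  \begin{equation}
    \label{eq:bias}
    \vu^\t(\vA\vB^\t - \bbE\vT)\vv
    = \frac1m\,\bbE\sum_{j \in D} \ip{\vx_j}{\vu}\ip{\vy_j}{\vv}
    \leq \frac{\sqrt{m}\sqrt{2r}}{m}
    \leq \sqrt{\frac{2\nu}{m}} .
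  \end{equation}

  Next we symmetrize.
  Draw $2m$ independent samples, and run the rule~\eqref{eq:rule} separately on
  the two sequences with indices $(1,\dotsc,m)$ and $(m+1,\dotsc,2m)$.
  Let $K_0$ and $D_0$ be the subsets of $[2m]$ kept and discarded in these two
  runs.
  Then draw independent uniform signs $\sigma_1,\dotsc,\sigma_m$, put
  $\sigma_{m+j} := -\sigma_j$, and exchange the $j$th entries of the two
  sequences whenever $\sigma_j = -1$.
  Run the rule on the two new sequences.
  Let $K_1$ and $D_1$ be the subsets of $[2m]$ now kept and discarded, with each
  sample retaining its original index.
  The new sequences are again independent and i.i.d., so they produce
  independent copies $\vT$ and $\vT'$ of the estimator, and
  \[
    m(\vT - \vT') = \sum_{j \in K_1} \sigma_j\vx_j\vy_j^\t .
  \]
  The set $K_1$ depends on the signs, but $K_0$ does not. We therefore write
  \[
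    m(\vT - \vT')
    = \sum_{j \in K_0} \sigma_j\vx_j\vy_j^\t
    + \sum_{j \in K_1 \cap D_0} \sigma_j\vx_j\vy_j^\t
    - \sum_{j \in K_0 \cap D_1} \sigma_j\vx_j\vy_j^\t .
  \]
  Split the first sum as $\vW + \vW'$ according to whether $j \leq m$. Then
  \[
    m\norm{\vT - \vT'}
    \leq \norm{\vW} + \norm{\vW'}
    + \norm{\vX_{K_1}}\norm{\vY_{D_0}} + \norm{\vX_{K_0}}\norm{\vY_{D_1}} .
  \]
  Applying Claim~\ref{claim:barrier} to each of the four runs gives
  $\norm{\vX_{K_i}}^2 \leq 32m$ and $\mom{\norm{\vY_{D_i}}^2}{q} \leq 10\nu$ for
  $i = 0,1$. Hence
  \[
    \mom{\norm{\vX_{K_1}}\norm{\vY_{D_0}}
       + \norm{\vX_{K_0}}\norm{\vY_{D_1}}}{2q}
    \leq 2\sqrt{320m\nu} \leq 36\sqrt{m\nu} .
  \]
  Conditionally on the samples, Claim~\ref{claim:signs} applies to $\vW$ with
  $J = K_0 \cap [m]$, for which $\norm{\vX_J}^2 \leq 16m$.
  Since $\mom{4r\norm{\vY}^2 + 128qsm}{q} \leq 128m\nu$ and $s \leq e^q$,
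  \[
    \bbE\norm{\vW}^{2q}
    \leq 4rsm\,(128m\nu)^{q-1}
    \leq (128e\,m\nu)^q .
  \]
  So $\mom{\norm{\vW}}{2q} \leq 18.7\sqrt{m\nu}$, and $\vW'$ has the same
  distribution as $\vW$.
  By the inequalities of Jensen and Minkowski,
  \[
    \mom{\norm{\vT - \bbE\vT}}{2q}
    \leq \mom{\norm{\vT - \vT'}}{2q}
    \leq 73.4\sqrt{\nu/m} .
  \]
  Together with~\eqref{eq:bias}, this gives~\eqref{eq:moment}.
\end{proof}

\section{The lower bounds}

Consider a randomized algorithm that is told the dimensions, the norms
$\norm{\vA}$ and $\norm{\vB}$, and all of the lengths $\norm{\va_i}$ and
$\norm{\vb_i}$.
It reads at most $m$ pairs $(\va_i,\vb_i)$, which it may choose adaptively, and
it outputs an arbitrary matrix $\vC$.
Our estimator is of this kind.

\begin{theorem}
  \label{thm:lower}
  Let $r \geq 2$, $1 \leq s \leq r$, $0 < \veps \leq 1/4$ and
  $0 < \delta \leq 1/8$.
  Suppose that such an algorithm achieves
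  $\norm{\vC - \vA\vB^\t} \leq \veps\norm{\vA}\norm{\vB}$ with probability at
  least $1-\delta$ on every input with $\sr(\vA) = r$ and $\sr(\vB) = s$. Then
  \[
    m \geq \frac{r + s\log(s/\delta)}{1000\,\veps^2} .
  \]
\end{theorem}
\begin{proof}
  We use two random inputs, in each of which the information given in advance is
  deterministic.
  Each is padded with fixed pairs $(\va,0)$ and $(0,\vb)$, supported on distinct
  new coordinates and of length at most one, so that
  $\norm{\vA} = \norm{\vB} = 1$, $\norm{\vA}_F^2 = r$ and $\norm{\vB}_F^2 = s$.
  Padding only adds zero rows and columns to the product, so we describe the
  inputs without it.
  The \emph{transcript} consists of the algorithm's random bits and everything
  it reads.

  For the first input, let
  $N := \lfloor (r-1)/(9\veps^2) \rfloor \geq r/(36\veps^2)$, let
  $\xi_1,\dotsc,\xi_N$ be independent uniform signs, and take
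  \[
    \vA = 3\veps\diag(\xi_1,\dotsc,\xi_N) , \qquad
    \vB = N^{-1/2}(1,\dotsc,1) .
  \]
  Here $\norm{\vA} \leq 1$ and $\norm{\vA}_F^2 \leq r-1$, which leaves room for
  the padding.
  The product is a column with entries $3\veps\xi_i/\sqrt N$.
  Suppose $m \leq N/2$.
  Given the transcript, the unread signs are uniform, and there are at least
  $N/2$ of them.
  With probability at least $1/2$, at least half of them satisfy
  $\xi_iC_{i1} \leq 0$, and then the error is at least $3\veps/2$.
  This contradicts the hypothesis, so
  \begin{equation}
    \label{eq:first}
    r \leq 72\veps^2m .
  \end{equation}

  The second input asks the algorithm to recover many bits from noisy queries,
  as in \citet{FRPU94}.
  Let $k := \lfloor s \rfloor \geq s/2$, and let $\theta_1,\dotsc,\theta_k$ be
  independent uniform signs.
  Given these, let $\xi_{hi}$, for $h \in [k]$ and $i \in [\ell]$, be independent
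  signs with mean $2\veps\theta_h$.
  Take the columns
  \[
    \va_{hi} = \ve_h/\sqrt\ell , \qquad \vb_{hi} = \xi_{hi}\ve_h/\sqrt\ell .
  \]
  Then $\vA\vA^\t = \vB\vB^\t = \vI_k$, and $\vA\vB^\t$ is diagonal with entries
  $\ell^{-1}\sum_i \xi_{hi}$.
  Choose $\ell$ so large that, with probability at least $1-\delta$, every one
  of these entries differs from $2\veps\theta_h$ by less than $\veps$.
  The signs of $C_{11},\dotsc,C_{kk}$ then recover all of the $\theta_h$ with
  probability at least $1-2\delta$.

  Let $\lambda := \log\frac{1+2\veps}{1-2\veps} \leq 8\veps$, and let $L_h$ be
  $\lambda$ times the sum of $\xi_{hi}$ over the indices $i$ read in block $h$.
  Given the transcript, the $\theta_h$ are independent, and $\theta_h = 1$ has
  odds $e^{L_h}$.
  In particular $\bbE e^{-\theta_hL_h} = 1$.
  Each newly read sign increases $\sum_h \theta_hL_h$ by
  $2\veps\lambda \leq 16\veps^2$ in conditional expectation.
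  Since $|z| \leq z + e^{-z}$ for all real $z$,
  \[
    \bbE\sum_{h=1}^k |L_h| \leq 16\veps^2m + k .
  \]
  With probability at least $1/2$, the sum $\sum_h |L_h|$ is at most twice this
  bound. In that case, by convexity,
  \[
    \sum_{h=1}^k \frac1{1+e^{|L_h|}}
    \geq \frac k2 \exp\Bigl( -\frac{32\veps^2m}{k} - 2 \Bigr) =: w .
  \]
  Given such a transcript, any guess for $(\theta_1,\dotsc,\theta_k)$ is correct
  with probability at most $\prod_h (1 - (1+e^{|L_h|})^{-1}) \leq e^{-w}$.
  Hence $(1 - e^{-w})/2 \leq 2\delta$, which implies $w \leq 8\delta$.
  Rearranging and using $k \geq s/2$ gives
  $k\log(s/\delta) \leq 32\veps^2m + 6k$.
  As $k \leq r$, inequality~\eqref{eq:first} now yields
  $s\log(s/\delta) \leq 928\veps^2m$.
  Adding~\eqref{eq:first} completes the proof.
\end{proof}

Finally, we show that the plain average misses the optimal bound even when its
sampling distribution is chosen with full knowledge of the input.
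For an integer $r \geq 3$, let $\vone \in \mathbb{R}^r$ be the all-ones vector,
and take
\begin{equation}
  \label{eq:example}
  \vA = \vI_r , \qquad
  \vB = \beta\vI_r + \frac{1-\beta}{r}\,\vone\vone^\t , \qquad
  \beta := \frac1{\sqrt{\log r}} .
\end{equation}
Both matrices have norm one, and $s = 1 + (r-1)/\log r$, so $s\log s \leq 2r$.
With $m = Cr$ samples, Theorem~\ref{thm:main} gives error at most
$175\sqrt{5/C}$ with probability at least $1 - 1/s$.
This error is as small as we like when the constant $C$ is large.

\begin{theorem}
  \label{thm:plain}
  Fix $C > 0$.
  For the input~\eqref{eq:example}, any $m \leq Cr$, and any positive sampling
  probabilities $\pi_1,\dotsc,\pi_r$, the plain average of $m$ samples has
  spectral norm error at least $1/2$ with probability $1 - o(1)$ as
  $r \to \infty$.
\end{theorem}
\begin{proof}
  Let $N_i$ be the number of times that index $i$ is drawn, and let
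  $w_i := N_i/(m\pi_i)$.
  The error matrix is $\vE = (\diag(w_1,\dotsc,w_r) - \vI)\vB$.
  At least $3r/4$ indices have $\pi_i \leq 4/r$, so one of the following two
  cases occurs.

  In the first case, at least $r/2$ indices have $m\pi_i < 1/10$.
  The number of draws that land on them is binomial with mean at most $r/10$,
  so it is at most $r/4$ with probability $1 - o(1)$.
  Then $w_i = 0$ for at least $r/4$ indices.
  Since $\vB\vone = \vone$, we get
  $\norm{\vE} \geq \norm{\vE\vone}/\sqrt r \geq 1/2$.

  In the second case, a set $J$ of at least $r/4$ indices has
  $m\pi_i \geq 1/10$ and $\pi_i \leq 4/r$. In particular $m \geq r/40$.
  Let $k := \lceil (\log r)^{2/3} \rceil$. For $i \in J$ and large $r$,
  \[
    \Pr\{N_i = k\}
    \geq (m\pi_i/k)^k (1-\pi_i)^m
    \geq (10k)^{-k}e^{-8C} = r^{-o(1)} .
  \]
  Multinomial counts satisfy
  $\Pr\{N_i < k \text{ for all } i \in J\} \leq \prod_{i \in J}\Pr\{N_i < k\}$
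  \citep{Mal68}.
  So with probability $1 - o(1)$, some $i \in J$ has $N_i \geq k$.
  For this index,
  \[
    \norm{\vE} \geq E_{ii} \geq \Bigl(\frac{k}{4C} - 1\Bigr)\beta ,
  \]
  and the right-hand side tends to infinity.
\end{proof}

\end{document}
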